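\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}_d}
\newcommand{\Cube}{\mathbb{I}_d}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\squ}{s^{\mathrm{qu}}}
\newcommand{\sran}{s^{\mathrm{ran}}}
\newcommand{\sgr}{s^{\nabla}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

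\begin{document}
\title{Quantum sampling numbers\\ for the Fourier-analytic Barron space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Barron function of smoothness $\sigma>0$ on the $d$-dimensional unit cube can be recovered from $m$ point samples with $L^p$ error $m^{-1/\max\{p,2\}-\sigma/d}$, up to logarithms and constants depending on $d$. We study what changes if noise-free function values may be queried in quantum superposition and only queries are counted.

For $\sigma\ge1$, the dependence on $d$ disappears. On the Euclidean ball of volume one and for $1\le p<\infty$, we obtain the error
\[
 C\cdot\ln^7(e+m)\cdot m^{-\min\{1/2,\,2/p\}}
\]
with an \emph{absolute} constant $C$. No bound that holds in all dimensions has a better exponent. In contrast, the error of any classical method using at most $d/2$ function values is bounded below by a constant depending only on $\sigma$. For $p=2$, our upper bound also holds for classical algorithms that sample values and gradients. On the cube we prove dimension-free $L^2$ bounds for $\sigma\ge1$ with the smaller exponent $1/8$. Finally, for each fixed convex body, all $\sigma>0$ and all $p\in[1,\infty]$, we show that the optimal quantum error is $m^{-\min\{1/2+\sigma/d,\,2/p+2\sigma/d\}}$, up to logarithmic factors.
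\end{abstract}

\section{Introduction}

The interest in Barron functions comes from an estimate that does not involve the dimension. Barron \cite{Barron} proved that a function whose Fourier transform has a finite first moment is within $L^2$ distance $\mathcal O(n^{-1/2})$ of a shallow neural network with $n$ neurons. To use this estimate, one has to find the approximant from data.

Voigtlaender \cite{V} determined how much data is needed for fixed $d$. Up to logarithms, the best $L^p$ error obtainable from $m$ point samples on the unit cube is
\begin{equation}\label{eq:classical}
 m^{-\frac1{\max\{p,2\}}-\frac\sigma d},
\end{equation}
where $\sigma$ is the order of the moment. He also pointed out two limitations. The constants depend on $d$, so the rate might only be visible for large $m$. Moreover, for $p>2$ the rate is worse than the metric entropy of the class suggests.

Neither limitation can be avoided by choosing the samples more cleverly. For the second, this is the lower bound in \cite{V}. For the first, it is Theorem~\ref{thm:uniform}~c) below. In information-based complexity, there is one further standard way of accessing function values, namely through quantum queries. We therefore ask:
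\begin{equation}\tag{$\ast$}
\parbox{\dimexpr\linewidth-5em}{How well can a Barron function be recovered from $m$ quantum queries? Can a given accuracy be reached with a number of queries that does not depend on $d$ at all?}
\end{equation}
We answer the first question up to logarithmic factors. The answer to the second is positive for $\sigma\ge1$ and $p<\infty$, which includes Barron's original class.

\subsection{Definition of the Barron space and the sampling numbers}

Throughout, $\Omega\subset\R^d$ is a convex body. We write $\Cube=[-\frac12,\frac12]^d$, and $\Ball$ for the centered Euclidean ball of volume one. Both have diameter of order $\sqrt d$.

\begin{definition}
For $\sigma>0$, the space $B^\sigma(\Omega)$ consists of all $f:\Omega\to\R$ with
\[
 \|f\|_{B^\sigma}:=\inf\Big\{\int_{\R^d}(1+|\xi|)^\sigma|F(\xi)|\,d\xi\ :\ f=\int_{\R^d} F(\xi)e^{2\pi i\langle\cdot,\xi\rangle}d\xi\text{ on }\Omega\Big\}<\infty .
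\]
\end{definition}

We use the quantum queries of Heinrich \cite{H02}. As in \cite{W}, the query points may depend on classical randomness.

\begin{definition}
A \emph{quantum query} to $f$ is specified by points $x_1,\dots,x_N\in\Omega$ and a measurable map $\beta:\R\to\Z/b\Z$, with $N,b\in\N$ arbitrary. It is the unitary map
\[
 |i,a\rangle\mapsto|i,a+\beta(f(x_i))\rangle,
\]
acting trivially on any further registers. A \emph{quantum algorithm} draws a classical random element and then runs a finite sequence of queries, measurements, and unitary maps independent of $f$, on a finite-dimensional space. Each operation, and the output $A(f)\in L^p(\Omega)$, may depend on the random element and on earlier measurement outcomes. We set
\[
 \squ_m\big(B^\sigma(\Omega);L^p\big):=\inf_A\ \sup_{\|f\|_{B^\sigma}\le1}\EE\|f-A(f)\|_{L^p(\Omega)},
\]
where $A$ ranges over the quantum algorithms making at most $m$ queries.

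We define $\sran_m$ in the same way, using classical adaptive randomized algorithms that evaluate $f$ exactly at no more than $m$ points. For $\sigma\ge1$, we define $\sgr_m$ like $\sran_m$, except that each evaluation returns $(f(x),\nabla f(x))$.
\end{definition}

\subsection{Main results}

\begin{theorem}\label{thm:uniform}
There is an absolute constant $C$ such that the following hold for all $d,m\in\N$.
\begin{enumerate}
\item[a)] If $\sigma\ge1$ and $p\in[1,\infty)$, then
\begin{align*}
 \squ_m\big(B^\sigma(\Ball);L^p\big)&\le C\ln^7(e+m)\cdot m^{-\min\{\frac12,\frac2p\}},\\
 \sgr_m\big(B^\sigma(\Ball);L^2\big)&\le C\ln^7(e+m)\cdot m^{-\frac12}.
\end{align*}
\item[b)] If $\sigma\ge1$, then $\squ_m(B^\sigma(\Cube);L^2)$ and $\sgr_m(B^\sigma(\Cube);L^2)$ are both at most $C\,(\ln(e+m)/m)^{1/8}$.
\item[c)] If $\sigma>0$, $\Omega\in\{\Ball,\Cube\}$ and $m\le d/2$, then $\sran_m(B^\sigma(\Omega);L^1)\ge 2^{-\sigma}/C$.
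\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:fixed}
Let $\Omega\subset\R^d$ be a convex body, $\sigma>0$ and $p\in[1,\infty]$, and put
\[
 \lambda:=\min\Big\{\frac12+\frac\sigma d,\ \frac2p+\frac{2\sigma}d\Big\}.
\]
There are $c,C>0$, depending on $\Omega,\sigma,p$, such that for all $m\in\N$
\[
 c\, m^{-\lambda}\le\squ_m\big(B^\sigma(\Omega);L^p\big)\le C\,[\ln(e+m)]^{2+7\lambda}\,m^{-\lambda}.
\]
For $\sigma\ge1$, we also have $\sgr_m(B^\sigma(\Omega);L^p)\ge c\,m^{-1/2-\sigma/d}$.
\end{theorem}

\begin{remark*}
1) Letting $d\to\infty$ in Theorem~\ref{thm:fixed} shows that neither power of $m$ in Theorem~\ref{thm:uniform}~a) can be improved.

\smallskip
2) For $\sigma\ge1$ and small $\eps$, the $L^4(\Ball)$ error $\eps$ is reached with $\eps^{-2}\operatorname{polylog}(1/\eps)$ quantum queries in every dimension, while more than $d/2$ classical function values are necessary. Thus the classical query complexity is not bounded by any function of the quantum one.

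\smallskip
3) For fixed $d$, quantum queries double the exponent $\frac1p+\frac\sigma d$ in \eqref{eq:classical}, until it reaches the $L^2$ exponent $\frac12+\frac\sigma d$. In particular, the latter persists for all $p\le4$.

\smallskip
4) We count only queries. Our algorithms use noise-free values to high precision, and we make no claim about the number of gates or qubits. We do not know the optimal dimension-free exponent on the cube, nor whether a dimension-free bound holds for $\sigma<1$.
\end{remark*}

\subsection{Discussion of related work}

\subsubsection{Results related to Barron spaces}

The method of \cite{V} was extended to other smoothness classes in \cite{JUV}; see \cite{KU} for a survey and \cite{Moeller} for recent bounds on the related weighted Wiener spaces. Krieg \cite{Krieg} proved polynomial tractability of $L^2$ recovery for periodic classes of Wiener type. These results concern classical function values, for which Theorem~\ref{thm:uniform}~c) excludes a dimension-free bound on the Barron space.

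Estimating a few relevant directions from sampled gradients is the idea behind ridge function recovery \cite{FSV} and active subspaces \cite{CDW}. It is the first step of our algorithm, but by itself it does not give the optimal rate. For accuracy $\eps$ one may need about $\eps^{-2}$ directions, and the usual sampling bounds in that dimension are of order $\eps^{-4}$. The main new ingredient, Proposition~\ref{prop:learn}, avoids this loss.

\subsubsection{Results related to quantum sampling}

Heinrich \cite{H04} determined, up to logarithms, the quantum complexity of approximating embeddings of finite-dimensional $L^p$ spaces and of Sobolev spaces. There, too, the classical exponent is at most doubled. The multilevel decomposition and the correction of the largest entries in Section~\ref{sec:fixed} follow his approach. Tractability for weighted Korobov spaces is studied in \cite{NSW}, and \cite{PT} surveys the area. We know of no earlier work on the quantum query complexity of recovering Barron functions.

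Jordan \cite{Jordan} showed that the gradient of a sufficiently smooth function can be computed with a constant number of high-precision quantum queries. This is the source of our gain in $d$. With limited precision the gain is smaller; see \cite{GAW}.

\subsection{Proof techniques and structure of the paper}

The gradient of a Barron function on $\R^n$ is an average of fields $\psi(x)\,\omega$, with $\psi$ a plane wave and $\omega$ a constant vector. Describing one wave takes about $n$ bits, so the standard learning bounds lose a factor $n$. However, after the $j$ leading eigenvectors of the covariance of the residual are discarded, the variance in each remaining direction is at most a fraction $1/j$ of the total. For $j$ close to $n$, the two factors cancel. In Section~\ref{sec:learn} we use this to learn the field \emph{modulo a subspace of half the dimension}, at a cost that is essentially independent of $n$.

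Section~\ref{sec:upper} contains the upper bounds. On the ball, we integrate the learned part of the gradient along spheres. This reduces the problem to about half the dimension, and we repeat. The cube and the case of fixed $d$ are treated afterwards. Section~\ref{sec:lower} contains the lower bounds. The appendix adapts Jordan's algorithm to $\sigma=1$, where the gradients have no common modulus of continuity.

Several tools are borrowed. Mean estimation with direction-dependent accuracy is studied in \cite{LM}. The leave-one-out argument is that of \cite{HLW}. Boosting by filtering is due to Schapire and Freund \cite{Freund}, and boosting has been combined with quantum search in \cite{IdW}. Inequality \eqref{eq:pisier} is a spherical form of an argument of Maurey and Pisier \cite{Pisier}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and for cardinality, and $[N]=\{1,\dots,N\}$. For a subspace $V$, we let $P_V$ be the orthogonal projection onto $V$ and $Q_V=\mathrm{id}-P_V$. Unless stated otherwise, $c,C$ are absolute constants that may change from line to line.

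Let $\F_\sigma$ be the set of functions on $\R^d$ of the form
\begin{equation}\label{eq:rep}
 f(x)=\int\cos\big(\langle\xi,x\rangle+\phi(\xi)\big)\,d\mu(\xi),\qquad \mu\ge0,\quad\int(1+|\xi|)^\sigma d\mu(\xi)\le1 .
\end{equation}
If $\|f\|_{B^\sigma}\le1$, then $f/(2(2\pi)^\sigma)$ extends to a member of $\F_\sigma$. So it suffices to prove the upper bounds on $\F_\sigma$, and those of Theorem~\ref{thm:uniform} on $\F_1$. Every $f\in\F_1$ satisfies $|f|\le1$ and $|\nabla f|\le1$.

If $X$ is uniform on $\Ball$ or $\Cube$, then $|X|\le\sqrt d$, and
\begin{equation}\label{eq:moments}
 c|v|\le\|\langle v,X\rangle\|_{L^1}\le\|\langle v,X\rangle\|_{L^4}\le|v|\qquad(v\in\R^d).
\end{equation}
Indeed, for $|v|=1$ the second moment lies in $[\frac1{2\pi e},\frac1{12}]$ and the fourth moment is at most three times its square.

\section{Learning vector fields modulo a subspace}\label{sec:learn}

\subsection{Preparations}

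We need two standard inequalities; see \cite[Chapters 3, 4 and 6]{LT}. If $Z_i,Z_i'$ are i.i.d.\ random vectors and $\varphi:\R\to\R$ is $L$-Lipschitz, then symmetrization and contraction give
\begin{equation}\label{eq:contr}
 \EE\sup_{|\omega|\le1}\frac1k\sum_{i=1}^k\big[\varphi(\langle Z_i,\omega\rangle)-\varphi(\langle Z_i',\omega\rangle)\big]\le2L\sqrt{\EE|Z_1|^2/k}.
\end{equation}
If $\epsilon_i$ are independent random signs and $A\subset\R^k$, then
\begin{equation}\label{eq:massart}
 \EE\sup_{a\in A}\Big|\sum_{i=1}^k\epsilon_ia_i\Big|\le\sup_{a\in A}|a|\cdot\sqrt{\min\{k,\,2\ln(2|A|)\}} .
\end{equation}

Let $Y$ be a function on a finite list $x_1,\dots,x_N$, with values in a known finite set that we encode in $\Z/b\Z$. A \emph{quantum evaluation} of $Y$ is one of the maps $|i,a\rangle\mapsto|i,a\pm Y(x_i)\rangle$. Any known function of $(i,Y(x_i))$ can be evaluated using two such evaluations.

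\begin{lemma}[\cite{DHHM}]\label{lem:search}
Let $k\le N$ and $\delta\in(0,1)$. The positions of the $k$ smallest values of a function on $[N]$ can be found with probability at least $1-\delta$ using $C\sqrt{Nk}\,\ln(e/\delta)$ quantum evaluations.
\end{lemma}

The cited result has constant error probability. One repeats it and keeps the best $k$ positions found.

Let $\Psi\neq\emptyset$ be a set of measurable functions $\X\to[-1,1]$. Let $\K_n(\Psi)$ be the pointwise closure of the convex hull of the \emph{atoms} $x\mapsto\psi(x)\,\omega$, where $\psi\in\Psi$, $\omega\in\R^n$ and $|\omega|\le1$. We call $Y:\X\to\R^n$ \emph{$\eta$-close} to $\K_n(\Psi)$ if $\sup_{\X}|Y-G|\le\eta$ for some $G\in\K_n(\Psi)$.

\subsection{Reducing the mean square error}

In the following lemma, the procedure does not know the measure $\nu$. This is essential, because we will apply it to measures that depend on $Y$.

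\begin{lemma}\label{lem:step}
Let $\nu$ be a probability measure on $\X$, and let $Y$ be $\eta$-close to $\K_n(\Psi)$, with $\eta\le1$. For a subspace $V\subset\R^n$ and a field $H$ with $|H|\le1$, put
\[
 \Err(V,H):=\int|Q_V(Y-H)|^2\,d\nu .
\]
Let $\rho>0$, $\kappa\ge1$, $k\in\N$ and $j\in\N_0$ satisfy $\min\{k,\,n+\ln|\Psi|\}\le\kappa\,(j+1)$. From $(V,H)$ and $2k-1$ independent samples $(x,Y(x))$ with $x\sim\nu$, one can construct a random subspace $V'\supset V$ with $\dim V'\le\dim V+j$ and a random field $H'$ with $|H'|\le1$ such that
\[
 \EE\,\Err(V',H')\le C\sqrt{\kappa/k}\,\Big(\rho+\frac{\Err(V,H)}\rho\Big)+C\eta .
\]
\end{lemma}

\begin{proof}
Write $\Err=\Err(V,H)$ and $Z=Q_V(Y-H)$, and fix $G\in\K_n(\Psi)$ with $|Y-G|\le\eta$. Put $\theta=\rho\sqrt k/(j+1)$ and $\varphi(s)=\min\{s^2,\theta|s|\}$, and let $\chi(s)$ be the point of $[-\theta,\theta]$ closest to $s$. Then $\varphi$ is $2\theta$-Lipschitz, and
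\begin{equation}\label{eq:clip}
 \chi(s)^2\le\varphi(s),\qquad|s-\chi(s)|\le\varphi(s)/\theta .
\end{equation}

\step{Step 1 (Enlarging the subspace):}
Draw $x_1',\dots,x_k'\sim\nu$. Let $V'$ be spanned by $V$ and the $\min\{j,n\}$ leading eigenvectors of $\sum_iZ(x_i')Z(x_i')^T$. Let $D$ be the unit ball of $(V')^\perp$. For $\omega\in D$,
\[
 \frac1k\sum_i\varphi(\langle Z(x_i'),\omega\rangle)\le\frac1k\sum_i\langle Z(x_i'),\omega\rangle^2\le\frac1{(j+1)k}\sum_i|Z(x_i')|^2 .
\]
Let $x_1,\dots,x_k\sim\nu$ be new points and put $S=\sup_{\omega\in D}\frac1k\sum_i\varphi(\langle Z(x_i),\omega\rangle)$. By \eqref{eq:contr},
\begin{equation}\label{eq:S}
 \EE S\le\frac{\Err}{j+1}+4\theta\sqrt{\Err/k}\le\frac{3(\Err+\rho^2)}{j+1}.
\end{equation}

\step{Step 2 (Estimating correlations with atoms):}
Choose a $\frac12$-net $D_0\subset D$ with $|D_0|\le5^n$, and independent signs $\epsilon_i$. For $\omega\in D_0$ and $\psi\in\Psi$, set
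\[
 T(\omega,\psi)=\frac1k\sum_i\psi(x_i)\Big[\langle H(x_i),\omega\rangle+(1+\epsilon_i)\,\chi(\langle Z(x_i),\omega\rangle)\Big].
\]
For $v=(v_1,\dots,v_k)\in(\R^n)^k$, define
\[
 \Delta(v)=\sup_{\omega\in D_0,\ \psi\in\Psi}\Big|T(\omega,\psi)-\frac1k\sum_i\psi(x_i)\langle v_i,\omega\rangle\Big|,
\]
and let $\Delta_0$ be its value at $v=(G(x_i))_i$. Since $\langle Z,\omega\rangle=\langle Y-H,\omega\rangle$ for $\omega\in D$, \eqref{eq:clip} gives
\[
 \Delta_0\le\eta+\frac S\theta+\sup_{\omega\in D_0,\ \psi\in\Psi}\Big|\frac1k\sum_i\epsilon_i\,\psi(x_i)\,\chi(\langle Z(x_i),\omega\rangle)\Big| .
\]
By \eqref{eq:massart} and \eqref{eq:clip}, the mean of the last term over the signs is at most $C\sqrt{S\kappa(j+1)/k}$. Together with \eqref{eq:S}, this yields
\begin{equation}\label{eq:Delta}
 \EE\Delta_0\le\eta+C\sqrt{\kappa/k}\,(\rho+\Err/\rho).
\end{equation}

\step{Step 3 (Defining the new field):}
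Minimize $\Delta$ over the compact convex set $\{(G'(x_i))_i:G'\in\K_n(\Psi)\}$, and let $v$ be the unique minimizer of smallest Euclidean norm. As $\Delta(v)\le\Delta_0$, the expression
\[
 \Big|\frac1k\sum_i\psi(x_i)\langle G(x_i)-v_i,\omega\rangle\Big|
\]
is at most $2\Delta_0$ for $\omega\in D_0$, and hence at most $4\Delta_0$ for $\omega\in D$. Both $(Q_{V'}G(x_i))_i$ and $(Q_{V'}v_i)_i$ lie in the closed convex hull of the vectors $(\psi(x_i)\omega)_i$ with $\omega\in D$. Therefore
\[
 \frac1k\sum_i|Q_{V'}(G(x_i)-v_i)|^2\le8\Delta_0 .
\]
The pairs $(x_i,\epsilon_i)$ are i.i.d.\ and independent of $V'$, and the construction of $v$ commutes with permutations. So all $k$ summands have the same mean, and
\[
 \EE\big[\,|Q_{V'}(G(x_k)-v_k)|^2\ \big|\ \epsilon_k=-1\big]\le16\,\EE\Delta_0 .
\]
If $\epsilon_k=-1$, then $v$ is computed without using $Y(x_k)$. We may thus define $H'(x)$ to be the vector $v_k$ obtained with $x_k=x$ and $\epsilon_k=-1$. Then $\EE\,\Err(V',H')\le32\,\EE\Delta_0+2\eta^2$, and \eqref{eq:Delta} finishes the proof.
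\end{proof}

\subsection{Boosting with quantum search}

\begin{proposition}\label{prop:learn}
There are absolute constants $\ell_0,C$ and $C_1\ge4$ with the following property. Let $q\in\{2,4\}$ and $M=4^\ell$ with an integer $\ell\ge\ell_0$. Let $\nu$ be a known probability measure on $\X$. Let $Y$ take values in a known finite set and be $M^{-2}$-close to $\K_n(\Psi)$. Let $j\in\N_0$ and $\kappa\ge1$ satisfy
\[
 \text{(i)}\ \ n+\ln|\Psi|\le\kappa\,(j+1)\qquad\text{or}\qquad\text{(ii)}\ \ \kappa=1\ \text{ and }\ j\ge M^2 .
\]
Then one can compute a random subspace $V$ with $\dim V\le C_1\ell^3j$ and a random field $H$ with $|H|\le2$ such that
\[
 \EE\int|Q_V(Y-H)|^q\,d\nu\le C\ell\,M^{-q/2}.
\]
The procedure first draws a list of independent points from $\nu$, whose length depends only on $M,\kappa,q$. It then makes at most $C\kappa\ell^5M$ evaluations of $Y$ on this list. These are classical if $q=2$ and quantum if $q=4$.
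\end{proposition}

\begin{proof}
Put $T=8\ell+1$. In Steps 1 to 3 we fix a level $a\in\{0,\dots,\ell\}$ and write
\[
 t=t_a=2^{-a},\qquad K=K_a=(Mt^2)^{q/2}=2^{q(\ell-a)} .
\]

\step{Step 1 (A weak learner):}
Let $\nu'$ be any probability measure, and let $k=\lceil C_2\kappa T/t^2\rceil$ with a large absolute $C_2$. For $\ell_0$ large, either of (i) and (ii) implies the hypothesis of Lemma~\ref{lem:step}. Suppose that $\EE\,\Err(V,H)\le\rho^2$ and $\rho^2\ge t^2/T$. Then the lemma gives
\[
 \EE\,\Err(V',H')\le2C\rho\sqrt{\kappa/k}+CM^{-2}\le\rho^2/4 .
\]
Start with $V=\{0\}$, $H=0$, $\rho=2$, and halve $\rho$ until $\rho^2\le t^2/T$. This takes at most $C\ell$ steps. It uses $k'$ samples from $\nu'$, where $k\le k'\le C\kappa\ell^2/t^2$. By Markov's inequality, the resulting pair satisfies $\dim V\le C\ell j$ and
\begin{equation}\label{eq:weak}
 \EE\,\nu'\big(|Q_V(Y-H)|>t\big)\le1/T .
\end{equation}

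\step{Step 2 (Reweighting):}
Let $w_0=1$. For $r=1,\dots,T$, apply Step 1 to the probability measure proportional to $w_{r-1}\nu$. Call the result $(V_{a,r},H_{a,r})$, and set
\[
 E_r=\{|Q_{V_{a,r}}(Y-H_{a,r})|>t\},\qquad w_r=\min\{K,\ (1+\one_{E_r})\,w_{r-1}\}.
\]
By \eqref{eq:weak}, $\EE\int w_T\,d\nu\le(1+1/T)^T\le e$. Let $F_a$ be the set of points that lie in at least $T/2$ of the sets $E_r$. Since $K\le2^{T/2}$, we have $w_T=K$ on $F_a$. Hence
\begin{equation}\label{eq:Fa}
 \EE\,\nu(F_a)\le e/K_a .
\end{equation}

\step{Step 3 (Producing the samples):}
For round $r$ we use a separate part of the list, consisting of $N=2Kk'$ points $x_i$, together with independent uniform numbers $u_i\in[0,1]$. Accept $i$ if $u_i\le w_{r-1}(x_i)/K$. This is a known function of $(i,Y(x_i))$.

If the list were infinite, the first $k'$ accepted points would be independent with the required law. Each index is accepted with probability at least $1/K$. By Chernoff's inequality, these $k'$ points are therefore among the first $N$, except with probability $e^{-k'/4}\le M^{-3}$.

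If $q=2$, we find them by reading all $N\le C\kappa\ell^2M$ values. If $q=4$, we apply Lemma~\ref{lem:search} with $\delta=M^{-3}$ to the function that equals $i$ if $i$ is accepted and $N+i$ otherwise. This costs $C\ell\sqrt{Nk'}\le C\kappa\ell^3M$ evaluations, including those needed to read the values found.

There are $(\ell+1)T$ rounds in total, which gives the claimed cost. The probability of any failure is at most $M^{-2}$. Since the output will always be bounded, we may ignore failures.

\step{Step 4 (Combining the levels):}
Let $V$ be the sum of all $V_{a,r}$. Fix $x$. Let $A_a$ be the set of $y\in V^\perp$ that are within distance $t_a$ of $Q_VH_{a,r}(x)$ for more than $T/2$ indices $r$. Let $A_{-1}$ be the ball of radius $t_{-1}=2$ in $V^\perp$. Each $A_a$ is compact and has diameter at most $2t_a$.

Let $H(x)$ be the lexicographically smallest point of the last nonempty set of the form $A_{-1}\cap\dots\cap A_a$. We have $Q_VY(x)\in A_{-1}$, and $Q_VY(x)\in A_a$ whenever $x\notin F_a$. So if $a$ is the first level with $x\in F_a$, then $|Q_VY(x)-H(x)|\le4t_a$. If there is no such level, this distance is at most $2t_\ell$. By \eqref{eq:Fa},
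\[
 \EE\int|Q_V(Y-H)|^q\,d\nu\le(2t_\ell)^q+\sum_{a=0}^\ell(4t_a)^q\,\frac e{K_a}\le C\ell M^{-q/2}.\qedhere
\]
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Access to gradients}

Let $\Omega\in\{\Ball,\Cube\}$ and $0<\tau\le\frac18$. If $f\in\F_1$, then $f((1-4\tau)\,\cdot)$ is also in $\F_1$. By \eqref{eq:moments}, it differs from $f$ by at most $4\tau$ in $L^4(\Omega)$. Since $\Omega$ contains the centered ball of radius $\frac12$, we obtain:
\begin{equation}\label{eq:shrink}
\parbox{\dimexpr\linewidth-6em}{At the price of an additional error $4\tau$, we may sample $f$ at all points within distance $2\tau$ of $\Omega$.}
\end{equation}

A \emph{first-order scheme} is an algorithm that runs in a bounded number of stages and outputs a function bounded by $1$. Each stage begins by choosing a list of points $x_i$ of bounded length. Next, a cubic grid in $\R^{1+d}$ of fixed mesh size is shifted uniformly at random, independently of everything before. During the stage, $f$ is accessed only through evaluations, possibly quantum, of $(f,\nabla f)(x_i)$ rounded to this grid. The bounds and the mesh size may depend on $d$ and on the target accuracy, but not on $f$.

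\begin{lemma}\label{lem:jordan}
Let $\tau,\eps>0$ and $q\in\{2,4\}$. Suppose that a first-order scheme makes at most $m$ evaluations, uses only points of a set $S$, and has expected $L^q(\Omega)$ error at most $\eps$ on $\F_1$. Then some quantum algorithm has expected error at most $2\eps$ on $\F_1$, and makes at most $6m$ queries, all at points within distance $\tau$ of $S$.
\end{lemma}

The proof is given in Appendix~\ref{sec:appendix}.

\subsection{Dimension-free bounds on the ball}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}~a)]
Let $q\in\{2,4\}$ and $M=4^\ell$, with $\ell$ larger than a suitable absolute constant. We construct a first-order scheme, classical for $q=2$, that uses points within distance $1/M$ of $\Ball$ and has
\begin{equation}\label{eq:goal}
 \text{at most }C\ell^{10}M\text{ evaluations and expected $L^q$ error at most }C\ell^{3/2}M^{-1/2}
\end{equation}
on $\F_1$. Its rounding grids have cells of diameter $M^{-2}/2$.

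\step{Step 1 (The geometry of the rounds):}
Let $X_0=X$ be uniform on $\Ball$, and put $U_0=\R^d$ and $n_0=2C_1\ell^3$. Round $i=0,1,\dots$ is carried out as long as $\dim U_i>n_0$. It produces an orthogonal splitting
\[
 U_i=U_{i+1}\oplus W_i,\qquad\dim U_{i+1}\le\tfrac12\min\{\dim U_i,\,M^3\}.
\]
At its end, we draw a uniform unit vector $\theta_i\in W_i$ and put
\[
 \pi_i(x)=Q_{W_i}x+|P_{W_i}x|\,\theta_i,\qquad X_{i+1}=\pi_i(X_i).
\]
Thus the number $I$ of rounds is at most $6\ell+1$.

Let $\nu_i$ be the law of $X_i$, given the previous rounds. By induction, $|X_i|=|X|$ and $P_{U_i}X_i=P_{U_i}X$. Moreover, $\nu_i$ is invariant under the orthogonal group of $U_i$, and it is supported in $E_i=U_i\oplus\operatorname{span}\{\theta_0,\dots,\theta_{i-1}\}$.

If $\dim U_i\le M^3$, there is a known point $x^*\in E_i$ with $\EE|X_i-x^*|^2\le CM^3$. For $d\le M^3$, take $x^*=0$. Otherwise $i\ge1$, and we take $x^*=r\theta_0$, where $r\le\sqrt d$ is the radius of $\Ball$. In that case
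\[
 |X_i-x^*|\le(r-|X|)+2|P_{U_1}X|,
\]
where $\EE(r-|X|)^2\le2r^2/d^2\le 2$ and $\EE|P_{U_1}X|^2\le\dim U_1\le M^3$. In both cases, the set $A=\{x\in E_i:|x-x^*|\le M^4\}$ satisfies
\begin{equation}\label{eq:bulk}
 \nu_i(E_i\setminus A)\le CM^{-5}.
\end{equation}

In Steps 2 to 4 we describe one round. We drop the index $i$, write $n=\dim U$, and condition on the previous rounds.

\step{Step 2 (Learning half of the gradient):}
We claim that $C\ell^9M$ evaluations suffice to compute a subspace $V\subset U$ with $\dim V\le\frac12\min\{n,M^3\}$ and a field $H$ with $|H|\le2$ such that, for $W=U\cap V^\perp$,
\begin{equation}\label{eq:grad}
 \EE\int|P_W(\nabla\bar f-H)|^q\,d\nu\le C\ell M^{-q/2}.
\end{equation}
Here $\bar f\in\F_1$ is a function with $|f-\bar f|\le1/M$. The space $V$ will be $U_{i+1}$.

Suppose first that $n>M^3$. Then $U=\R^d$, and by \eqref{eq:rep} we have $\nabla f\in\K_n(\Psi)$ with $\Psi=\{\sin(\langle\xi,\cdot\rangle+\phi)\}$. The claim follows with $\bar f=f$ from case (ii) of Proposition~\ref{prop:learn}, applied to the rounded gradient with $j=M^2$.

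Now let $n\le M^3$. Identify $E$ isometrically with $\R^{n'}$, where $n'\le n+6\ell+1\le2n$. Arbitrarily high frequencies can contribute to $\nabla f$, so the plane waves have no finite net. We therefore sample on a set with arithmetic structure.

Put $B=M^7$ and $\varrho=M^{-3}$. Draw $u,u'$ independently and uniformly from $[0,1)^{n'}$. The vectors
\[
 u_b=u+bu'-\lfloor u+bu'\rfloor,\qquad b\in[B],
\]
are uniform on $[0,1)^{n'}$ and pairwise independent. For $x\in E$, let $z(x)=\lfloor B(x-x^*)\rfloor$ and $\bar x=x^*+z(x)/B$. On $\X=E\times[B]$, equipped with the product of $\nu$ and the uniform distribution, define
\[
 G(x,b)=\one_A(x)\,P_U\nabla f(\bar x+\varrho u_b).
\]
Define $Y$ in the same way, but with the rounded gradient. The point $\bar x+\varrho u_b$ is within distance $1/M$ of $x$.

For fixed $u,u'$, this point is an affine function of the integer vector
\[
 \mathbf z(x,b)=\big(z(x),\,b,\,\lfloor u+bu'\rfloor\big)\in\Z^{2n'+1},
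\]
whose $\ell^1$ norm is at most $M^{15}$ for $x\in A$. By \eqref{eq:rep}, $G$ is therefore an average of atoms with scalar factors
\[
 \one_A(x)\sin\big(\langle\zeta,\mathbf z(x,b)\rangle+\phi\big),\qquad(\zeta,\phi)\in[0,2\pi)^{2n'+2}.
\]
Let $\Psi$ consist of those factors whose parameters are multiples of $M^{-18}$. Then $\ln|\Psi|\le Cn\ell$, and $Y$ is $M^{-2}$-close to $\K_n(\Psi)$. Case (i) of Proposition~\ref{prop:learn} applies with $j=\lfloor n/n_0\rfloor$ and $\kappa=C\ell^4$. It gives $V$ with $\dim V\le n/2$ and a field $\widetilde H$ on $\X$.

Let $H(x)$ and $\overline G(x)$ be the averages of $\widetilde H(x,b)$ and $G(x,b)$ over $b$. By Jensen's inequality, \eqref{eq:grad} holds with $\overline G$ in place of $\nabla\bar f$.

It remains to compare these two fields. Put $\bar f=\int_{[0,1)^{n'}}f(\cdot+\varrho v)\,dv$, so that $|f-\bar f|\le\varrho\sqrt{n'}\le1/M$. For $x\in A$, pairwise independence gives
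\[
 \EE_{u,u'}|\overline G(x)-P_U\nabla\bar f(\bar x)|^2\le1/B .
\]
Furthermore, $\nabla\bar f(x)$ and $\nabla\bar f(\bar x)$ are averages of $\nabla f$ over two cubes of side $\varrho$ that are shifted by at most $1/B$ in each coordinate. They therefore differ by at most $2n'/(B\varrho)\le4/M$. With \eqref{eq:bulk} we get $\EE\int|\overline G-P_U\nabla\bar f|^q\,d\nu\le CM^{-2}$. This estimate does not involve $W$, and \eqref{eq:grad} follows.

\step{Step 3 (Integrating along spheres):}
Given $x$, let $x'$ be uniform on the sphere
\[
 \Sigma_x=\{Q_Wx+w:\ w\in W,\ |w|=|P_Wx|\},
\]
and let $\gamma:[0,1]\to\Sigma_x$ be the shortest constant-speed arc from $x'$ to $x$. For a bounded field $R$, put
\[
 \I R(x)=\EE_{x'}\int_0^1\langle R(\gamma(t)),\dot\gamma(t)\rangle\,dt .
\]
Then $\I\nabla\bar f(x)$ equals $\bar f(x)$ minus the mean of $\bar f$ over $\Sigma_x$. We claim that if $|R|\le3$, then
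\begin{equation}\label{eq:pisier}
 \int|\I R|^q\,d\nu\le C\int|P_WR|^q\,d\nu+CM^{-2}.
\end{equation}

Let $x\sim\nu$ and $k=\dim W$, so that $k\ge n_0/2\ge4\ell$. The law of $(x,x')$ is invariant under simultaneous orthogonal transformations of $W$. Hence for each $t$, the point $\gamma(t)$ has law $\nu$. Given $\gamma(t)$ and the speed, the direction of $\dot\gamma(t)$ is uniform on the unit sphere of a $(k-1)$-dimensional subspace of $W$. The speed is at most $\pi|P_W\gamma(t)|$. By Jensen's inequality,
\[
 \int|\I R|^q\,d\nu\le C\int S^{q/2}\,|P_WR|^q\,d\nu,\qquad S(x):=|P_Wx|^2/k .
\]

Under $\nu$, the vector $P_Wx$ is distributed like $P_WX$. If $\Gamma$ is a standard Gaussian vector in $\R^d$, then $\EE|X|^{2k}\le d^k\le\EE|\Gamma|^{2k}$. By rotation invariance,
\[
 \EE|P_WX|^{2k}\le\EE|P_W\Gamma|^{2k}=k(k+2)\cdots(3k-2)\le(3k)^k .
\]
Thus $\int_{\{S>6\}}S^2\,d\nu\le6^{2-k}3^k\le36M^{-2}$, which proves \eqref{eq:pisier}.

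\step{Step 4 (The error of one round):}
Put $g=\I H$ and $e=\I(H-\nabla\bar f)$. Since $\Sigma_{\pi(x)}=\Sigma_x$, we have
\[
 (g-g\circ\pi)-(\bar f-\bar f\circ\pi)=e-e\circ\pi .
\]
The vector $\theta$ is drawn after $H$ is known, so $\EE_\theta\int|e\circ\pi|^q\,d\nu=\int|e|^q\,d\nu$. Now \eqref{eq:grad}, \eqref{eq:pisier} and $|f-\bar f|\le1/M$ give
\begin{equation}\label{eq:round}
 \EE\int\big|(g-g\circ\pi)-(f-f\circ\pi)\big|^q\,d\nu\le C\ell M^{-q/2}.
\end{equation}

\step{Step 5 (Completing the proof):}
After the last round, $\dim E_I\le C\ell^3$. The frequencies $|\xi|>M^3$ contribute at most $M^{-3}$ to $f$. Hence $\one_A$ times the rounded value of $f$ is $M^{-2}$-close on $E_I$ to $\K_1(\Psi)$, where $\Psi$ is a uniform $M^{-3}$-net of the functions
\[
 \one_A(x)\cos(\langle\xi,x-x^*\rangle+\phi),\qquad\xi\in E_I,\quad|\xi|\le M^3,\quad\phi\in[0,2\pi).
\]
We can take $\ln|\Psi|\le C\ell^4$. Apply Proposition~\ref{prop:learn} with $n=1$, $j=0$ and $\kappa=C\ell^4$. By \eqref{eq:bulk}, we obtain a function $g_I$ with $\EE\int|f-g_I|^q\,d\nu_I\le C\ell M^{-q/2}$.

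The output of the scheme is the function
\[
 X\mapsto g_I(X_I)+\sum_{i<I}\big[g_i(X_i)-g_i(X_{i+1})\big],
\]
truncated to $[-1,1]$. With $f$ in place of every $g_i$, this expression equals $f(X)$. So \eqref{eq:round} and the triangle inequality prove \eqref{eq:goal}.

Finally, use \eqref{eq:shrink} with $\tau=1/M$, and for $q=4$ also Lemma~\ref{lem:jordan}. Take $\ell$ as large as the budget $m$ allows; for bounded $m$ the zero algorithm suffices. We obtain the bound $C\ln^7(e+m)\,m^{-1/2}$ for $\sgr_m$ in $L^2$ and for $\squ_m$ in $L^4$. The remaining cases follow from $\|\cdot\|_{L^p}\le\|\cdot\|_{L^4}$ for $p\le4$, and from $\|\cdot\|_{L^p}\le\|\cdot\|_{L^4}^{4/p}\|\cdot\|_{L^\infty}^{1-4/p}$ for $p>4$.
\end{proof}

\subsection{Dimension-free bounds on the cube}

On the cube we cannot use rotations. We use integration by parts to show that all Fourier coefficients of $f$ are nearly determined by a set of them whose size does not depend on $d$.

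\begin{proof}[Proof of Theorem~\ref{thm:uniform}~b)]
Let $f\in\F_1$, let $X$ be uniform on $\Cube$, and put $\Phi(\xi)=\Phi_f(\xi)=\EE[f(X)e^{i\langle\xi,X\rangle}]$. This function is bounded by $1$ and is $1$-Lipschitz. Fix $k\in\N$. We describe a classical first-order scheme with rounding error at most $k^{-1/2}$.

\step{Step 1 (Relevant directions and coordinates):}
Let $D(x)$ be the diagonal matrix with entries $\frac12(\frac14-x_a^2)$, $a\in[d]$. Let $g_1,\dots,g_k$ be the rounded gradients at independent uniform points $y_1,\dots,y_k$. Put
\[
 V=\operatorname{span}\{D(y_l)g_l:l\in[k]\},\qquad J=\Big\{a\in[d]:\frac1k\sum_l|g_{l,a}|>k^{-1/2}\Big\}.
\]
Since $|g_l|\le2$, we have $|J|\le4k$. Define
\[
 \delta=k^{-1/2}+\sup_{\omega\perp V,\ |\omega|\le1}\EE_X|\langle\omega,D(X)\nabla f(X)\rangle|+\max_{a\notin J}\EE_X|\partial_af(X)| .
\]
The corresponding averages over the $y_l$ are at most $2k^{-1/2}$. So \eqref{eq:contr} with $\varphi=|\cdot|$ and Jensen's inequality give $\EE\delta\le Ck^{-1/2}$.

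\step{Step 2 (Removing large coordinates):}
Let $K(u)=\int_{-1/2}^{1/2}e^{ius}\,ds$. For $a\notin J$, the function $s\mapsto e^{i\xi_as}-K(\xi_a)$ has a primitive that vanishes at $\pm\frac12$ and is bounded by $1$. Integration by parts gives
\[
 |\Phi(\xi)-K(\xi_a)\,\Phi(\xi-\xi_ae_a)|\le\delta .
\]
Apply this successively to all $a\notin J$ with $|\xi_a|>1$. For these $a$ we have $|K(\xi_a)|\le K(1)<1$, so the errors sum to at most $C\delta$. Thus for $|\xi|\le\sqrt k$, the value $\Phi(\xi)$ is within $C\delta$ of a known multiple, of modulus at most one, of $\Phi(\xi')$. Here $|\xi'|\le|\xi|$, and $\xi'$ belongs to
\[
 \Xi=\{\xi:|\xi|\le\sqrt k,\ |\xi_a|\le1\text{ for }a\notin J\}.
\]

\step{Step 3 (Reducing to finitely many frequencies):}
Cover $\Xi$ by at most $(Ck)^{5k}$ compact subsets whose projections onto $V+\R^J$ have diameter at most $k^{-1/2}$. In each subset choose a point $\xi^*$ maximizing $K_J(\xi):=\prod_{a\notin J}K(\xi_a)$. We claim that every $\xi$ in this subset satisfies
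\begin{equation}\label{eq:cube}
 \Big|\Phi(\xi)-\frac{K_J(\xi)}{K_J(\xi^*)}\,\Phi(\xi^*)\Big|\le C\delta\,(1+|\xi|).
\end{equation}

Let $\xi^0$ agree with $\xi^*$ on $J$ and with $\xi$ elsewhere. Then $|\Phi(\xi)-\Phi(\xi^0)|\le k^{-1/2}$. Put $\omega=\xi^*-\xi^0$ and $\xi^t=\xi^0+t\omega$. The vector $\omega$ vanishes on $J$, and $|P_V\omega|\le2k^{-1/2}$. On $[-1,1]$ we have $(\ln K)''\le-\frac1{12}$ and $-\ln K(u)\asymp u^2$. Since $K_J(\xi^*)\ge K_J(\xi)$, it follows for $t\in[0,1]$ that
\begin{equation}\label{eq:concave}
 \frac{K_J(\xi)}{K_J(\xi^t)}\le e^{-t(1-t)|\omega|^2/24},\qquad\sum_{a\notin J}|\xi^t_a|^2\le C|\xi|^2 .
\end{equation}

For $|u|\le1$, the smooth function
\[
 w(u,s)=\int_{-1/2}^s\partial_u\big[e^{ius'}/K(u)\big]\,ds'
\]
vanishes at $s=\pm\frac12$ and satisfies $-w(u,s)K(u)e^{-ius}=\frac i2(\frac14-s^2)+\mathcal O(|u|)$. Integrating by parts in each coordinate $a\notin J$ therefore gives
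\begin{align*}
 K_J(\xi^t)\,\Big|\frac d{dt}\frac{\Phi(\xi^t)}{K_J(\xi^t)}\Big|
 &\le\EE_X|\langle\omega,D(X)\nabla f(X)\rangle|+C\sum_{a\notin J}|\omega_a\xi^t_a|\;\EE_X|\partial_af(X)|\\
 &\le C\delta\,(1+|\omega|)(1+|\xi|).
\end{align*}
Multiply by $K_J(\xi)/K_J(\xi^t)$ and integrate over $t$. By \eqref{eq:concave}, the integral of this ratio is at most $C/(1+|\omega|)$. This proves \eqref{eq:cube}.

\step{Step 4 (Completing the proof):}
Estimate all $\Phi(\xi^*)$ by averages over $\lceil k^2\ln(ek)\rceil$ new uniform points. By symmetrization and \eqref{eq:massart}, the expected maximal error is at most $Ck^{-1/2}$. Steps 2 and 3 then give an estimate $\widetilde\Phi(\xi)$ for $|\xi|\le\sqrt k$, and we put $\widetilde\Phi=0$ elsewhere. The quantity
\[
 \Delta(f')=\sup_\xi\frac{|\widetilde\Phi(\xi)-\Phi_{f'}(\xi)|}{1+|\xi|}
\]
satisfies $\EE\Delta(f)\le Ck^{-1/2}$.

Output a function $\tilde f\in\F_1$ that minimizes $\Delta$ up to $k^{-1/2}$. Inserting the representations \eqref{eq:rep} of $f$ and $\tilde f$ into one factor of $\EE_X(f-\tilde f)^2$ gives
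\[
 \|f-\tilde f\|_{L^2}^2\le2\big(\Delta(f)+\Delta(\tilde f)\big).
\]
So $Ck^2\ln(ek)$ evaluations give expected error $Ck^{-1/4}$. The claim follows from \eqref{eq:shrink} and Lemma~\ref{lem:jordan}.
\end{proof}

\subsection{Upper bounds in fixed dimension}\label{sec:fixed}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Here constants may depend on $\Omega,\sigma,p$. Let $f\in\F_\sigma$ and $M=4^\ell$ with $\ell$ large.

\step{Step 1 (A multilevel decomposition):}
Since $\Omega$ is a convex body, there is an $i_0$ with the following property. For every dyadic cube $Q$ of side $2^{-i}$, $i\ge i_0$, that meets $\Omega$, there is a cube $Q^*\subset\Omega$ of the same size within distance $C2^{-i}$ of $Q$. On $Q$, let $f_i$ be the tensor Lagrange interpolant of $f$, of degree $\lceil\sigma\rceil$ in each variable, on the uniform grid of $Q^*$.

For a plane wave of frequency $\xi$, Taylor's theorem bounds the interpolation error on $Q$ by
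\[
 C\min\{1,(2^{-i}|\xi|)^{\lceil\sigma\rceil}\}\le C(2^{-i}|\xi|)^\sigma .
\]
Hence $|f-f_i|\le C2^{-i\sigma}$. It thus suffices to approximate $f_i-f_{i-1}$ for the at most $C\ell$ levels $i>i_0$ with $2^{(i-1)\sigma}\le M^\lambda$. The function $f_{i_0}$ can be computed to any precision with $C$ queries.

Fix such a level. On each $Q$, expand $f_i-f_{i-1}$ in the monomials rescaled to $Q$. Index all coefficients by a set $\X$, of size $N\asymp2^{id}$, and give $\X$ the uniform distribution. Let $G_f:\X\to\R$ be $c\,2^{i\sigma}$ times the coefficient sequence. For $c$ small, the functions
\[
 \psi_{\xi,\phi}=(1+|\xi|)^{-\sigma}\,G_{\cos(\langle\xi,\cdot\rangle+\phi)}
\]
are bounded by $1$, and $G_f$ lies in their closed convex hull.

These functions are at most $M^{-3}$ in modulus for $|\xi|>M^C$, and they are $M^C$-Lipschitz in $(\xi,\phi)$. So they have a uniform $M^{-3}$-net $\Psi$ with $\ln|\Psi|\le C\ell$. Each value of $G_f$ depends linearly on at most $C$ values of $f$. Hence there is a finite-valued $Y$ with $|Y-G_f|\le M^{-3-\lambda}$, one quantum evaluation of which costs $C$ queries.

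\step{Step 2 (Approximating one level):}
If $N\le M$, we read all values of $Y$. Otherwise we apply Proposition~\ref{prop:learn} with $q=4$, $n=1$, $j=0$ and $\kappa=C\ell$. This costs $C\ell^6M$ queries and leaves a residual $e=Y-H$ with $|e|\le4$ and $\EE\|e\|_{L^4}\le C\ell M^{-1/2}$. For $p>4$, it follows that $\EE\|e\|_{L^p}\le C\ell M^{-2/p}$.

If $p>4$ and $M<N\le M^2$, we also find the $k=\lceil M^2/N\rceil$ largest entries of $|e|$ and correct them. By Lemma~\ref{lem:search}, this costs $C\ell M$ queries and fails with probability at most $1/M$. If it succeeds, the new residual $e'$ satisfies
\[
 \|e'\|_{L^\infty}\le(N/k)^{1/4}\|e\|_{L^4}\le(N/M)^{1/2}\|e\|_{L^4},
\]
and hence $\|e'\|_{L^p}\le(N/M)^{1/2-2/p}\|e\|_{L^4}$.

For every $N>M$, we have therefore approximated $f_i-f_{i-1}$ in $L^p(\Omega)$ with expected error at most
\[
 CM^{-\lambda}+C\ell\,N^{-\sigma/d}M^{-1/2}\min\{N/M,\,M\}^{\max\{0,\,1/2-2/p\}} .
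\]
As a function of $N\ge M$, this is largest at $N=M$ or at $N=M^2$. It is thus at most $C\ell M^{-\lambda}$. Summing over the levels gives error $C\ell^2M^{-\lambda}$ with $C\ell^7M$ queries, as required.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Quantum queries and gradient samples}

We use two known facts about quantum algorithms that make $k$ queries to the bits of $u\in\{0,1\}^N$ and identify every $u$ from a set $\mathcal U$ with probability at least $2/3$.
\begin{itemize}
\item If $\mathcal U=\{0,e_1,\dots,e_N\}$, then $k\ge c\sqrt N$; see \cite{BBBV}.
\item For any $\mathcal U$, we have $|\mathcal U|\le\frac32\sum_{i\le k}\binom Ni$; see \cite{FGGS}.
\end{itemize}
Both remain true with classical randomness, because on finitely many inputs it can be replaced by a finite mixture.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:fixed}]
Constants may again depend on $\Omega,\sigma,p$. Divide a fixed cube in $\Omega$ into $N=n^d$ congruent subcubes. Place a rescaled copy $\varphi_i$ of a fixed smooth bump function in the interior of each, and put $f_u=\sum_iu_i\varphi_i$.

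As in \cite[Lemma~3.3]{V}, the Fourier transform of $f_u$ is a rescaled product of a Schwartz function and a trigonometric polynomial with coefficients $u_i$. Periodization and Parseval's identity give $\|f_u\|_{B^\sigma}\le CN^{\sigma/d}|u|$.

Each value of $f_u$ depends on at most one bit of $u$, so a query to $f_u$ can be simulated by two bit queries. Moreover, suppose that a finite family of functions is $\Delta$-separated in $L^p$. By Markov's inequality, an algorithm with expected error less than $\Delta/6$ identifies each member with probability at least $2/3$.

First take the functions $cN^{-\sigma/d}f_u$ with $u\in\{0,e_1,\dots,e_N\}$. They lie in the unit ball and are $c'N^{-\sigma/d-1/p}$-separated. For a suitable $N\asymp m^2$, they cannot be identified with $2m$ bit queries. So $\squ_m\ge c\,m^{-2/p-2\sigma/d}$.

Next, the Gilbert--Varshamov bound gives a set $\mathcal U$ of at least $2^{N/8}$ strings with pairwise Hamming distance at least $N/8$. The functions $cN^{-\sigma/d-1/2}f_u$, $u\in\mathcal U$, lie in the unit ball and are $c'N^{-\sigma/d-1/2}$-separated in $L^p$. For a suitable $N\asymp m$, they cannot be identified with $2m$ bit queries. So $\squ_m\ge c\,m^{-1/2-\sigma/d}$. Since $(f_u,\nabla f_u)(x)$ also depends on at most one bit, the same bound holds for $\sgr_m$.
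\end{proof}

\subsection{Classical function values}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}~c)]
We first bound the norm of a plane wave independently of $d$. Let $B_r$ be the centered ball of radius $r$, and let $\rho_s$ be a smooth probability density supported in $B_s$. The function
\[
 \chi=\one_{B_{1+2s}}*\one_{B_1}*\rho_s/\operatorname{vol}(B_1)
\]
is smooth, compactly supported, and equal to $1$ on $B_s$. By Plancherel's theorem, $\|\widehat\chi\|_{L^1}\le(1+2s)^{d/2}\le2$ for small $s$. Let $f_\xi=\sin(a\langle\xi,\cdot\rangle)$ with $|\xi|=1$ and $0<a\le1$. Multiplying by $\chi(\cdot/R)$ and letting $R\to\infty$ shows that $\|f_\xi\|_{B^\sigma}\le2^{1+\sigma}$.

Let $\xi$ be uniform on the unit sphere. It suffices to bound the average error of a deterministic adaptive algorithm on $f_\xi$ from below by an absolute constant. We may even tell the algorithm the numbers $\langle\xi,x_i\rangle$.

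Let $\xi^\perp$ be the component of $\xi$ orthogonal to $x_1,\dots,x_m$. By rotation invariance and induction on the number of queries, $\xi^\perp$ is symmetric given the answers, and
\[
 \EE|\xi^\perp|\ge\EE|\xi^\perp|^2\ge1-m/d\ge\tfrac12 .
\]
The inputs $\xi$ and $\xi-2\xi^\perp$ give the same answers. Using $|\sin t-t|\le|t|^3$ and \eqref{eq:moments}, the average error is therefore at least
\[
 \tfrac12\,\EE\|f_\xi-f_{\xi-2\xi^\perp}\|_{L^1}\ge ca\,\EE|\xi^\perp|-a^3\ge ca/2-a^3 .
\]
This is a positive absolute constant for a suitably small $a$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:jordan}}\label{sec:appendix}

Let $f\in\F_1$. For $h>0$, let $f_h\in\F_1$ be obtained by restricting the integral \eqref{eq:rep} to $|\xi|\le1/h$. Then $|f-f_h|\le h$. We simulate the scheme on the input $f_h$, for a random $h$.

\step{Step 1 (Jordan's circuit):}
Let $B\in\N$. With two queries one can prepare, to any desired accuracy, the state
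\[
 \psi(z)=B^{-d/2}\exp\big(if(x+hz)/h\big),\qquad z\in\{0,\dots,B-1\}^d .
\]
The Fourier transform on $(\Z/B\Z)^d$, followed by a measurement, produces a random $y\in(\frac{2\pi}B\Z)^d\cap[-\pi,\pi)^d$.

Let $T_a\psi(z)=\psi(z+e_a)$ be the cyclic shift, let $D_af=(f(\cdot+he_a)-f)/h$, and put $g=\nabla f_h(x)$. By Plancherel's theorem,
\[
 \EE|e^{iy_a}-e^{ig_a}|^2=\|T_a\psi-e^{ig_a}\psi\|^2\le\frac4B+B^{-d}\sum_z|D_af(x+hz)-g_a|^2 .
\]
Since $|y_a-g_a|\le\pi+1$, we have $|y_a-g_a|\le3|e^{iy_a}-e^{ig_a}|$. Summing over $a$ gives
\begin{equation}\label{eq:jordan}
 \EE|y-g|\le6\sqrt{d/B}+3\max_z|Df(x+hz)-g| .
\end{equation}

\step{Step 2 (Choosing the scale at random):}
For a wave $w=\cos(\langle\xi,\cdot\rangle+\phi)$, we have
\[
 |Dw(x+hz)-\nabla w(x)|\le|\xi|\min\{2,\ B\sqrt d\,h|\xi|\},\qquad|Dw|\le\min\{|\xi|,\ 2\sqrt d/h\}.
\]
Use the first bound for $h|\xi|\le1$ and the second for $h|\xi|>1$. For every $x$, the maximum in \eqref{eq:jordan} is then at most
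\[
 \int|\xi|\,\Lambda(h|\xi|)\,d\mu(\xi),\qquad\Lambda(s)=2\min\{1,\ B\sqrt d\,s,\ B\sqrt d/s\}.
\]
Moreover, $\sum_{l\in\Z}\Lambda(2^ls)\le C\ln(eBd)$ for all $s>0$.

Given $\eta\in(0,\tau]$, choose $h$ uniformly from $\{2^{-l}\eta/(B\sqrt d):l\in[L]\}$. All query points are then within distance $\tau$ of $x$, and the mean of the integral above is at most $C\ln(eBd)/L$. Choose first $B$ and then $L$ large, and use a third query to read $f(x)$. We obtain a circuit whose output is at expected distance at most $\eta_h$ from $(f_h,\nabla f_h)(x)$, for every $x$, where $\EE_h\eta_h\le2\eta$.

\step{Step 3 (Rounding):}
Consider a stage with points $x_1,\dots,x_N$ and mesh size $\Delta$. Let $\eps_i$ be the probability that the output of the circuit at $x_i$ is rounded to a different grid point than $(f_h,\nabla f_h)(x_i)$. The shift of the grid is independent of $h$ and of the list. So the mean of $\eps_i$ over the shift is at most $\sqrt{d+1}\,\eta_h/\Delta$.

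Run the circuit without measuring, controlled by $i$. Add or subtract its rounded output in the target register, and then run the circuit backwards. This uses six queries. On unit vectors whose auxiliary registers are zero, the result differs from an exact evaluation by at most $2\max_i\sqrt{\eps_i}$ in norm. These errors add up over the evaluations.

Hence the total variation distance between the simulation on $f$ and the scheme on $f_h$, averaged over $h$, is at most $C'\sqrt\eta$. Here $C'$ depends on $d$ and the scheme, but not on $f$ or $\eta$. The outputs are bounded by $1$, and $|f-f_h|\le\eta$. Taking $\eta$ small completes the proof.\hfill$\square$

\end{document}
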